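\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{{\sf T}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for\\ Decentralized Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarial training over a graph minimizes a non-smooth risk using gradients that
are biased by inexact attacks. Cao, Rizk, Vlaski and Sayed proved that its diffusion
and consensus implementations converge for strongly-convex, convex, and non-convex
losses, with a separate argument for each class. This work derives all three
guarantees from one inequality that holds for every realization of the data. The
inequality comes from bounding the worst-case loss of a single sample, from above and
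below, in terms of the gradient that the agent actually computes. The proof needs
neither Danskin's theorem, nor subdifferentials, nor a gradient noise process, nor a
Jordan decomposition. It recovers the original rates under weaker assumptions. In
particular, the gradient disagreement between agents need not be bounded, and the
non-convex guarantee holds for every admissible attack.
\end{abstract}

\begin{IEEEkeywords}
Adversarial training, decentralized learning, diffusion, consensus, convergence analysis
\end{IEEEkeywords}

\section{Introduction}
Classifiers that perform well on clean data can be misled by small, deliberately
chosen changes to their inputs \cite{szegedy}. Adversarial training
\cite{goodfellow,madry} responds by minimizing the largest loss over a ball around
each sample. Cao, Rizk, Vlaski and Sayed \cite{cao,caoconf} extended the method to
agents that communicate only with their neighbors on a graph. The main result of
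\cite{cao} is a convergence guarantee in three parts. Let $\mu$ be the step size,
$\epsilon$ the largest perturbation bound, and $N$ the number of iterations. For
strongly-convex losses, the mean-square error decays at a linear rate to
$O(\mu)+O(\epsilon)$ \cite[Thm.~2]{cao}. For convex losses and exact attacks, the
average excess risk is $O(\frac{1}{\mu N})+O(\mu)$ \cite[Thm.~3]{cao}. For non-convex
losses, the average squared gradient of the Moreau envelope is
$O(\frac{1}{\mu N})+O(\mu)+O(\epsilon^2)$ \cite[Thm.~4]{cao}. We give a short proof
of all three parts.

The only earlier proof that we know of is the one in \cite{cao}. It splits each
stochastic gradient into a mean and a noise term, and then compares the mean with the
non-smooth risk, either through Danskin's theorem or through a Taylor analysis of the
attack. It also bounds the distance between the agents before studying their
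centroid, which in the convex cases requires a uniform bound on the differences
between their gradients. Altogether, it uses seven lemmas and an auxiliary theorem,
spread over thirteen appendices.

Our argument differs in two respects. First, we work with one sample at a time. For
any admissible perturbation, the gradient at the perturbed sample yields an upper and
a lower bound on the worst-case loss of that sample. These bounds turn the linear
terms in the recursion into loss values before any expectation is taken. Loss values
average to the risk, whatever the attack, so there is no subgradient of the risk to
identify. Second, we do not bound the network disagreement in advance. We add it to
the centroid error, and its own contraction absorbs the errors that it causes. The
outcome is a single inequality with a free comparison point. Choosing a minimizer
gives the two convex results, and choosing a proximal point gives the non-convex one.

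Several ingredients come from earlier work. For exact attacks, our upper bound is the
approximate descent lemma of \cite{xiao}, which also appears as \cite[Lemma~3]{cao};
the work \cite{xiao} likewise measures an attack by its distance to an optimal one.
Two-sided bounds of this kind define the inexact oracles of \cite{devolder}, and local
gradients are treated as such an oracle at the centroid in \cite{jakovetic,rogozin}.
Arguing along each sample path is standard in online learning \cite{zinkevich}. The
work \cite{koloskova} treats the centroid and disagreement recursions together and,
for convex losses, measures heterogeneity only at the minimizer, but it requires smooth
risks and symmetric weights. The use of the proximal point is due to \cite{davis}. It
was extended to networks in \cite{chen}, for unbiased subgradients and doubly
stochastic weights, and it is also used in \cite{cao}. Later studies of decentralized
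adversarial training address other questions, namely escape from local minima
\cite{escape} and generalization \cite{general}.

This work makes the following contributions:

(1) We prove the three guarantees of \cite{cao} from two common lemmas, with one more
lemma for the convex case. The only outside results we use are the Perron--Frobenius
theorem and the formula for the gradient of the Moreau envelope.

(2) We remove the bounded gradient disagreement condition \cite[Assumption~3]{cao},
three of the five Lipschitz conditions in \cite[Assumption~2]{cao}, and the uniqueness
of the optimal perturbation in the convex case.

(3) We improve the strongly-convex error from $O(\mu)+O(\epsilon)$ to
$O(\mu)+O(\epsilon^2)$. We also prove the non-convex bound for multi-step attacks,
for which \cite{cao} relies on their empirically observed strength.

\section{Setting and Approach}
\subsection{Problem formulation}
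We adopt the setting of \cite{cao}. Agent $k\in\{1,\dots,K\}$ has a loss
$Q_k(w;x,y)$, a random feature--label pair $(x_k,y_k)$, and a ball of admissible
perturbations $\mathcal{B}_k=\{\delta\in\R^M:\|\delta\|_{p_k}\le\epsilon_k\}$. The
network minimizes over $w\in\R^M$ the finite-valued risk
\begin{equation}
J(w)=\sum_{k=1}^K\pi_k\,\E f_k(w;x_k,y_k),\qquad
f_k(w;x,y)=\max_{\delta\in\mathcal{B}_k}Q_k(w;x+\delta,y),
\end{equation}
with weights $\pi_k$ specified below. We write $\|\cdot\|$ for the Euclidean norm,
$\epsilon=\max_k\epsilon_k$, and $D$ for the largest Euclidean diameter of the balls
$\mathcal{B}_k$. Thus $D\le2\sqrt{M}\,\epsilon$.

\subsection{Algorithms and assumptions}
The agents start from arbitrary models $w_{k,0}$. At iteration $n\ge1$, agent $k$
draws $B$ samples $(x^b_{k,n},y^b_{k,n})$ distributed as $(x_k,y_k)$ and independent
of the past. It selects perturbations $\widehat\delta^{\,b}_{k,n}\in\mathcal{B}_k$ and
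computes
\begin{equation}
q_{k,n}=\frac1B\sum_{b=1}^B
\nabla_wQ_k\big(w_{k,n-1};x^b_{k,n}+\widehat\delta^{\,b}_{k,n},y^b_{k,n}\big).
\end{equation}
Given a combination matrix $A=[a_{\ell k}]$, the two algorithms of \cite{cao} are
\begin{subequations}\label{alg}
\begin{align}
w_{k,n}&=\sum_\ell a_{\ell k}\,(w_{\ell,n-1}-\mu q_{\ell,n})&&\text{(diffusion)},\\
w_{k,n}&=\sum_\ell a_{\ell k}\,w_{\ell,n-1}-\mu q_{k,n}&&\text{(consensus)}.
\end{align}
\end{subequations}
Everything below applies to both. The attack may be any measurable rule. We describe
it by a constant $\theta\in[0,D]$ such that each $\widehat\delta^{\,b}_{k,n}$ lies
within distance $\theta$ of some maximizer of
$Q_k(w_{k,n-1};x^b_{k,n}+\delta,y^b_{k,n})$ over $\mathcal{B}_k$. Exact attacks have
$\theta=0$. The value $\theta=D=O(\epsilon)$ is valid for every attack, whether
single-step or multi-step.

\begin{assumption}\label{as:graph}
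(\textbf{Connected network}) The matrix $A$ is nonnegative, each of its columns sums
to one, its graph is strongly connected, and some diagonal entry is positive.
\hfill$\square$
\end{assumption}

Such a matrix is primitive. By the Perron--Frobenius theorem \cite[Sec.~8.5]{horn},
there is a positive vector $\pi$ with $A\pi=\pi$ and $\sum_k\pi_k=1$, and $A^j$
converges geometrically to $\pi\mathbf{1}^\T$. As in \cite{cao}, the entries of $\pi$
are the weights in $J$.

\begin{assumption}\label{as:smooth}
(\textbf{Lipschitz gradients}) Each $Q_k$ is continuous in $x$ and differentiable in
$w$, and for some $L>0$,
\begin{equation}\label{lip}
\|\nabla_wQ_k(w;x,y)-\nabla_wQ_k(w';x',y)\|\le L\|w-w'\|+L\|x-x'\|.
\end{equation}
\hfill$\square$
\end{assumption}

To treat the three environments together, we fix $\kappa\in[-L,L]$ such that every
$Q_k(w;x,y)-\frac\kappa2\|w\|^2$ is convex in $w$. We take $\kappa=\nu$ for
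$\nu$-strongly-convex losses and $\kappa=0$ for convex ones, while $\kappa=-L$ is
always allowed by \eqref{lip}. Maxima and averages preserve convexity, so $f_k$ and
$J$ have the same property.

The letter $C$ denotes a constant that may change from one occurrence to the next. It
depends only on $A$, the initial models, an upper bound on $D$, and the quantities
named in the hypotheses. It does not depend on $\mu$, $\theta$, or the iteration
count. By ``small $\mu$'' we mean $0<\mu\le1/C$.

\subsection{A pathwise inequality}
All that we need to know about the inner maximization is contained in the next
statement, which is proved in Appendix~\ref{ap:sample}.

\begin{lemma}\label{le:sample}
(\textbf{Two-sided bound for one sample}) Let Assumption~\ref{as:smooth} hold. Fix
$k,x,y,w$ and any $\widehat\delta\in\mathcal{B}_k$, and write $f=f_k(\cdot\,;x,y)$ and
$g=\nabla_wQ_k(w;x+\widehat\delta,y)$. Then, for every $u\in\R^M$,
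\begin{equation}\label{upper}
f(w+u)-f(w)-g^\T u\le\frac L2\|u\|^2+LD\|u\|.
\end{equation}
If $\widehat\delta$ lies within distance $\theta$ of a maximizer at $w$, then also
\begin{equation}\label{lower}
f(w+u)-f(w)-g^\T u\ge\frac\kappa2\|u\|^2-L\theta\|u\|.
\end{equation}
\hfill$\square$
\end{lemma}

We turn to the network. For a block vector $U=\mathrm{col}\{u_k\}$, define its
centroid, its weighted norm, and the combination step by
\begin{equation}
U_c=\sum_k\pi_ku_k,\qquad \|U\|_\pi^2=\sum_k\pi_k\|u_k\|^2,\qquad
(PU)_k=\sum_\ell a_{\ell k}u_\ell .
\end{equation}
We identify $z\in\R^M$ with the block vector whose blocks all equal $z$. Then $Pz=z$,
$(PU)_c=U_c$, and
\begin{equation}\label{pyth}
\|U-z\|_\pi^2=\|U_c-z\|^2+\|U-U_c\|_\pi^2 .
\end{equation}
We measure disagreement by summing it over all future combination steps, which is the
usual way to adapt a norm to a stable linear map:
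\begin{equation}
d(U)=\sum_{j\ge0}\|P^j(U-U_c)\|_\pi .
\end{equation}
Since $A^j$ converges geometrically, $d$ is a finite seminorm, and there is
$\Gamma>1$, depending only on $A$, such that
\begin{equation}\label{equiv}
\|U-U_c\|_\pi\le d(U)\le\Gamma\|U-U_c\|_\pi\le\Gamma\|U\|_\pi .
\end{equation}
Applying $P$ deletes the first term of the series. Hence, with $t=1-1/\Gamma$,
\begin{equation}\label{contract}
d(PU)=d(U)-\|U-U_c\|_\pi\le t\,d(U).
\end{equation}

Let $\W_n=\mathrm{col}\{w_{k,n}\}$ and $q_n=\mathrm{col}\{q_{k,n}\}$, with centroids
$w_{c,n}$ and $q_{c,n}$, and let $d_n=d(\W_n)$. We introduce the potential and the
mini-batch risk
\begin{equation}
V_n(z)=\|w_{c,n}-z\|^2+d_n^2,\qquad
\widehat J_n(z)=\sum_k\frac{\pi_k}{B}\sum_bf_k(z;x^b_{k,n},y^b_{k,n}).
\end{equation}
By \eqref{pyth} and \eqref{equiv}, $V_n(z)\ge\|\W_n-z\|_\pi^2$. The following lemma
is proved in Appendix~\ref{ap:step}.

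\begin{lemma}\label{le:step}
(\textbf{One-step inequality}) Let Assumptions~\ref{as:graph}--\ref{as:smooth} hold
and $\mu\le1/(8L\Gamma)$. For every realization of the data and every $z\in\R^M$, with
$r=\|w_{c,n-1}-z\|$,
\begin{align}
d_n^2&\le t\,d_{n-1}^2+\Gamma^3\mu^2\|q_n\|_\pi^2,\label{dis}\\
V_n(z)-V_{n-1}(z)&\le
-2\mu\Big(\widehat J_n(w_{c,n-1})-\widehat J_n(z)+\frac\kappa2r^2-L\theta r\Big)
-\frac{d_{n-1}^2}{2\Gamma}+C\mu^2\big(1+\|q_n\|_\pi^2\big).\label{step}
\end{align}
\hfill$\square$
\end{lemma}

The function $\widehat J_n$ depends on the fresh samples but not on the attack.
Therefore, if $z$ is determined by the past, taking the expectation of \eqref{step}
given the past replaces $\widehat J_n$ by $J$. In each environment it remains to
choose $z$ and to bound $\E\|q_n\|_\pi^2$.

\section{Analysis for (strongly-)convex losses}
In this section we choose $z$ to be a minimizer. Let
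\begin{equation}
S(w)=\sum_k\pi_k\,\E\|\nabla_wQ_k(w;x_k,y_k)\|^2
\end{equation}
be the second moment of the gradients on clean data.

\begin{assumption}\label{as:moment}
(\textbf{Finite moment at a minimizer}) The risk $J$ has a minimizer $w^\star$, and
$S(w^\star)<\infty$. \hfill$\square$
\end{assumption}

This condition is implicit in \cite{cao}: by \eqref{lip}, it says exactly that the
constants $\sigma_k^2$ and $\gamma_k^2$ entering the bounds there are finite.
Condition \eqref{lip} also gives, for any $w$ determined by the past,
\begin{equation}\label{qbound}
\E\|q_n\|_\pi^2\le3\,\E\big[S(w)+L^2\|\W_{n-1}-w\|_\pi^2+L^2D^2\big].
\end{equation}
Taking $w=w^\star$ shows by induction that the iterates are square integrable.

\subsection{The strongly-convex case}
The proof of the first guarantee is given in Appendix~\ref{ap:strong}.

\begin{theorem}\label{th:strong}
(\textbf{Mean-square error}) Let Assumptions~\ref{as:graph}--\ref{as:moment} hold, let
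the losses be $\nu$-strongly convex in $w$, and let $\mu$ be small. For every
$s\in(0,\nu]$ and $n\ge0$,
\begin{align}
\E\|\W_n-w^\star\|_\pi^2&\le C\Big(\lambda^n+\mu+\frac{\theta^2}{s}\Big),\label{mse}\\
\E\|\W_n-w_{c,n}\|_\pi^2&\le C(t^n+\mu^2),\label{agree}
\end{align}
where $\lambda=1-(2\nu-s)\mu+C\mu^2\le1-\nu\mu/2$ and the constants do not depend on
$s$. \hfill$\square$
\end{theorem}

For an arbitrary attack, take $\theta=D$ and $s=\min\{\nu,\epsilon\}$. This gives the
error $O(\lambda^n)+O(\mu)+O(\epsilon)$ and the rate
$\lambda=1-2\nu\mu+O(\mu^2)+O(\mu\epsilon)$ of \cite[Thm.~2]{cao}. That theorem also
bounds the centroid error $\bar w_n=w^\star-w_{c,n}$ and a vector $\check w_n$, which
is a fixed linear image of $\W_n-w_{c,n}$. For $n\ge\log\mu/\log(1-\nu\mu/2)$ we have
$\lambda^n\le\mu$ and $t^n\le\mu^2$. So \eqref{mse} and \eqref{agree} give
$\E\|\bar w_n\|^2\le O(\mu)+O(\epsilon)$ and $\E\|\check w_n\|^2\le O(\mu^2)$, as
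stated there.

For exact attacks, setting $\theta=0$ and letting $s\to0$ gives \cite[Cor.~1]{cao}.
The choice $s=\nu$ gives the smaller limiting error $O(\mu)+O(\epsilon^2)$ for every
attack. The order $\epsilon^2$ cannot be improved in this generality: if $K=M=1$,
$Q_1=\frac12(w-x)^2$, $x_1=0$, and the attack always returns $\epsilon$, then
$w^\star=0$ while the iterates converge to $\epsilon$.

\subsection{The convex case}
Without strong convexity, we control $S(w)$ by the excess risk. For smooth losses such
a bound is known as expected smoothness \cite{gower}, and its proof uses
$\nabla J(w^\star)=0$. The proof in Appendix~\ref{ap:growth} uses only the fact that
$J$ is at least $J(w^\star)$ at the midpoint of $w$ and $w^\star$.

\begin{lemma}\label{le:growth}
(\textbf{Gradient growth}) For convex losses, under
Assumptions~\ref{as:smooth}--\ref{as:moment}, every $w\in\R^M$ satisfies
\begin{equation}\label{growth}
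S(w)\le2S(w^\star)+16L\big(J(w)-J(w^\star)\big)+16L^2D^2 .
\end{equation}
\hfill$\square$
\end{lemma}

This leads to the second guarantee, which is proved in Appendix~\ref{ap:convex}.

\begin{theorem}\label{th:convex}
(\textbf{Excess risk}) Let Assumptions~\ref{as:graph}--\ref{as:moment} hold, let the
losses be convex in $w$, let the attack be exact, and let $\mu$ be small. For every
$N\ge1$ and every $k\in\{c,1,\dots,K\}$, that is, for the centroid and for each agent,
\begin{equation}
\frac1N\sum_{n=0}^{N-1}\E J(w_{k,n})-J(w^\star)\le C\Big(\frac1{\mu N}+\mu\Big).
\end{equation}
\hfill$\square$
\end{theorem}

This is \cite[Thm.~3]{cao}, now without uniqueness of the optimal perturbation. The
average there starts one step after initialization, which changes the constant by at
most a factor of two.

\section{Analysis for non-convex losses}
We now take $\kappa=-L$. The following conditions are implied by the hypotheses of
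\cite[Thm.~4]{cao}.

\begin{assumption}\label{as:bounded}
(\textbf{Bounded moments}) The risk satisfies $J\ge\Delta$ for some $\Delta\in\R$.
For all $k$ and $w$, $\E\|\nabla_wQ_k(w;x_k,y_k)\|\le G$. Given the past, each
$q_{k,n}$ has total variance at most $\bar\sigma^2$. \hfill$\square$
\end{assumption}

Stationarity is measured through the Moreau envelope
\begin{equation}\label{env}
J_\gamma(w)=\min_z\Big\{J(z)+\frac1{2\gamma}\|w-z\|^2\Big\},\qquad\gamma=\frac1{2L+1}.
\end{equation}
Since $J+\frac L2\|\cdot\|^2$ is convex, the expression in braces is $(L+1)$-strongly
convex in $z$ and has a unique minimizer $\widehat z(w)$, the proximal point. For such
$J$ and any $\gamma<1/L$, the envelope is continuously differentiable with
$\nabla J_\gamma(w)=(w-\widehat z(w))/\gamma$ \cite{davis}. The third guarantee is
proved in Appendix~\ref{ap:nonconvex}.

\begin{theorem}\label{th:nonconvex}
(\textbf{Near-stationarity}) Let Assumptions~\ref{as:graph}, \ref{as:smooth} and
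\ref{as:bounded} hold, and let $\mu$ be small. Then \eqref{agree} holds, and for all
$m\ge0$ and $N\ge1$,
\begin{equation}\label{stat}
\frac1N\sum_{n=m}^{m+N-1}\E\|\nabla J_\gamma(w_{c,n})\|^2\le
\frac{2\big(\E J_\gamma(w_{c,m})-\Delta\big)}{\mu N}
+\frac{C\,\E\|\W_m-w_{c,m}\|_\pi^2}{\mu N}+C(\mu+\theta^2).
\end{equation}
\hfill$\square$
\end{theorem}

In \cite{cao} the average starts at a time $m=n_0$ by which the mean-square
disagreement is $O(\mu^2)$. By \eqref{agree}, any $n_0\ge2\log\mu/\log t$ will do. The
middle term of \eqref{stat} is then $O(\mu)$, and $\theta^2=O(\epsilon^2)$. We obtain
\cite[Thm.~4]{cao} with the same envelope parameter and the same leading constant, for
every attack. The $O(\epsilon^2)$ term disappears when the attack is exact.

\section{Conclusion}
We derived the strongly-convex, convex, and non-convex guarantees for decentralized
adversarial training from the single inequality \eqref{step}. The inner maximization
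enters only through a two-sided bound for one sample, and the graph only through a
contracting seminorm. We have not optimized the dependence of the constants on the
graph. Two side results of \cite{cao} are neither used nor reproved here: its
auxiliary Theorem~1, and its Corollary~2 on losses that are strongly concave in the
perturbation.

\appendices

\section{Proof of Lemma~\ref{le:sample}}\label{ap:sample}
\begin{proof}
For $\delta\in\mathcal{B}_k$, let
$\rho(\delta)=Q_k(w+u;x+\delta,y)-Q_k(w;x+\delta,y)-g^\T u$. By \eqref{lip}, the
function $Q_k(\cdot\,;x+\delta,y)$ has an $L$-Lipschitz gradient, whose value at $w$
is within $L\|\delta-\widehat\delta\|$ of $g$. Together with the definition of
$\kappa$, this gives
\begin{equation}
\frac\kappa2\|u\|^2-L\|\delta-\widehat\delta\|\,\|u\|\le\rho(\delta)\le
\frac L2\|u\|^2+L\|\delta-\widehat\delta\|\,\|u\|.
\end{equation}
If $\delta$ is a maximizer at $w+u$, then $f(w+u)-f(w)-g^\T u\le\rho(\delta)$ and
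$\|\delta-\widehat\delta\|\le D$, which proves \eqref{upper}. If $\delta$ is a
maximizer at $w$ within distance $\theta$ of $\widehat\delta$, then
$f(w+u)-f(w)-g^\T u\ge\rho(\delta)$, which proves \eqref{lower}.
\end{proof}

\section{Proof of Lemma~\ref{le:step}}\label{ap:step}
\begin{proof}
Both recursions in \eqref{alg} read $\W_n=P\W_{n-1}-\mu P'q_n$, where $P'$ is $P$ or
the identity. By \eqref{equiv} and \eqref{contract},
\begin{equation}
d_n\le t\,d_{n-1}+\mu\Gamma\|q_n\|_\pi=t\,d_{n-1}+(1-t)\,\mu\Gamma^2\|q_n\|_\pi,
\end{equation}
and convexity of the square gives \eqref{dis}.

Write $c=w_{c,n-1}$ and $e=\|\W_{n-1}-c\|_\pi\le d_{n-1}$. For each sample of agent
$k$, apply Lemma~\ref{le:sample} at $w=w_{k,n-1}$, using \eqref{upper} with $u=c-w$
and \eqref{lower} with $u=z-w$. Subtracting cancels $f(w)$ and leaves
\begin{equation}
g^\T(c-z)\ge f(c)-f(z)+\frac\kappa2\|z-w\|^2-L\theta\|z-w\|-\frac L2\|c-w\|^2-LD\|c-w\|.
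\end{equation}
Averaging over samples and agents with weights $\pi_k/B$, we get
\begin{align}
q_{c,n}^\T(c-z)
&\overset{(a)}{\ge}\widehat J_n(c)-\widehat J_n(z)+\frac\kappa2(r^2+e^2)-L\theta(r+e)
-\frac L2e^2-LDe\notag\\
&\overset{(b)}{\ge}\widehat J_n(c)-\widehat J_n(z)+\frac\kappa2r^2-L\theta r
-\big(Ld_{n-1}^2+2LDd_{n-1}\big),\label{inner}
\end{align}
where $(a)$ uses \eqref{pyth} and the Cauchy--Schwarz inequality, and $(b)$ uses
$\kappa\ge-L$, $\theta\le D$ and $e\le d_{n-1}$. Since $P$ preserves centroids,
$w_{c,n}=c-\mu q_{c,n}$, and so
\begin{equation}\label{square}
\|w_{c,n}-z\|^2\le r^2-2\mu\,q_{c,n}^\T(c-z)+\mu^2\|q_n\|_\pi^2 .
\end{equation}
Insert \eqref{inner} into \eqref{square} and add \eqref{dis}, which supplies a
decrease of $d_{n-1}^2/\Gamma$. Half of this decrease absorbs the last term of
\eqref{inner}, because $\mu\le1/(8L\Gamma)$ and Young's inequality give
\begin{equation}
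2\mu Ld_{n-1}^2+4\mu LDd_{n-1}\le
\frac{d_{n-1}^2}{4\Gamma}+\Big(\frac{d_{n-1}^2}{4\Gamma}+16\Gamma L^2D^2\mu^2\Big).
\end{equation}
This proves \eqref{step}.
\end{proof}

\section{Proof of Theorem~\ref{th:strong}}\label{ap:strong}
\begin{proof}
Let $v_n=\E V_n(w^\star)$. By \eqref{qbound} with $w=w^\star$, we have
$\E\|q_n\|_\pi^2\le C(1+v_{n-1})$. Take expectations in \eqref{step} with $z=w^\star$
and $\kappa=\nu$. Strong convexity gives $J(w_{c,n-1})-J(w^\star)\ge\frac\nu2r^2$, and
$2L\theta r\le sr^2+L^2\theta^2/s$. Hence
\begin{align}
v_n&\le v_{n-1}-(2\nu-s)\mu\,\E r^2-\frac{\E d_{n-1}^2}{2\Gamma}
+\frac{\mu L^2\theta^2}{s}+C\mu^2(1+v_{n-1})\notag\\
&\overset{(a)}{\le}\lambda v_{n-1}+C\mu\Big(\mu+\frac{\theta^2}{s}\Big),
\end{align}
where $(a)$ uses $v_{n-1}=\E r^2+\E d_{n-1}^2$ and $2\nu\mu\le1/(2\Gamma)$. For small
$\mu$ we have $0<\lambda\le1-\nu\mu/2$, and iterating gives \eqref{mse}. The case
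$s=\nu$ shows that $v_n\le C$, and thus $\E\|q_n\|_\pi^2\le C$, for all $n$. Iterating
\eqref{dis} now gives \eqref{agree}.
\end{proof}

\section{Proof of Lemma~\ref{le:growth}}\label{ap:growth}
\begin{proof}
Fix $k$ and a sample $(x,y)$. Let $f=f_k(\cdot\,;x,y)$,
$h=\nabla_wQ_k(w;x,y)-\nabla_wQ_k(w^\star;x,y)$, and $u=h/(4L)$. Then
\begin{align}
2f\Big(\frac{w+w^\star}{2}\Big)&\overset{(a)}{\le}f(w-u)+f(w^\star+u)\notag\\
&\overset{(b)}{\le}f(w)+f(w^\star)-h^\T u+L\|u\|^2+2LD\|u\|\notag\\
&\overset{(c)}{\le}f(w)+f(w^\star)-\frac{\|h\|^2}{8L}+LD^2,
\end{align}
where $(a)$ is convexity, $(b)$ is \eqref{upper} at $w$ and at $w^\star$ with
$\widehat\delta=0$, and $(c)$ uses $2D\|u\|\le\|u\|^2+D^2$. Average over the data and
the agents. The left-hand side becomes at least $2J(w^\star)$, so that
$\sum_k\pi_k\E\|h\|^2\le8L(J(w)-J(w^\star))+8L^2D^2$. Since
$S(w)\le2S(w^\star)+2\sum_k\pi_k\E\|h\|^2$, this proves \eqref{growth}.
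\end{proof}

\section{Proof of Theorem~\ref{th:convex}}\label{ap:convex}
\begin{proof}
Averaging \eqref{upper} with $\widehat\delta=0$, and then using Young's inequality and
$\mu L\le1$, gives
\begin{equation}\label{Jupper}
J(w+u)-J(w)\le\big(\sqrt{S(w)}+LD\big)\|u\|+\frac L2\|u\|^2
\le\mu\big(S(w)+L^2D^2\big)+\frac{\|u\|^2}{\mu}.
\end{equation}
In particular, $R_n=\E J(w_{c,n})-J(w^\star)$ is finite. By \eqref{qbound} with
$w=w_{c,n-1}$ and Lemma~\ref{le:growth}, we have
$\E\|q_n\|_\pi^2\le C(1+R_{n-1}+\E d_{n-1}^2)$. For small $\mu$, inequality
\eqref{step} with $z=w^\star$ and $\kappa=\theta=0$ therefore gives
\begin{equation}
\E V_n(w^\star)\le\E V_{n-1}(w^\star)-\mu R_{n-1}-\frac{\E d_{n-1}^2}{4\Gamma}+C\mu^2 .
\end{equation}
Summing over $n$, we obtain
\begin{equation}\label{sum}
\frac1N\sum_{n=0}^{N-1}\Big(R_n+\frac{\E d_n^2}{4\Gamma\mu}\Big)
\le\frac{V_0(w^\star)}{\mu N}+C\mu,
\end{equation}
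which proves the claim for the centroid. For agent $k$, apply \eqref{Jupper} with
$w=w_{c,n}$ and $u=w_{k,n}-w_{c,n}$, where $\|u\|^2\le d_n^2/\pi_k$. With
Lemma~\ref{le:growth}, this gives
$\E J(w_{k,n})-J(w^\star)\le C(R_n+\E d_n^2/\mu+\mu)$, and \eqref{sum} applies again.
\end{proof}

\section{Proof of Theorem~\ref{th:nonconvex}}\label{ap:nonconvex}
\begin{proof}
By \eqref{lip} and Assumption~\ref{as:bounded}, the mean of $q_{k,n}$ given the past
has norm at most $G+LD$. Hence $\E\|q_n\|_\pi^2\le(G+LD)^2+\bar\sigma^2$, and iterating
\eqref{dis} gives \eqref{agree}. The expectations below are finite, because the
iterates are square integrable, $J\ge\Delta$, and $J$ grows at most quadratically by
\eqref{upper}.

Choose $z=\widehat z(w_{c,n-1})$, so that $r=\gamma\|\nabla J_\gamma(w_{c,n-1})\|$.
Strong convexity of the problem in \eqref{env} gives
\begin{equation}\label{gap}
J(w_{c,n-1})-J(z)\ge\frac{r^2}{2\gamma}+\frac{L+1}{2}r^2=\frac{3L+2}{2}r^2 .
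\end{equation}
Let $\Phi_n=J_\gamma(w_{c,n})+d_n^2/(2\gamma)$. By \eqref{env}, we have
$\Phi_n\le J(z)+V_n(z)/(2\gamma)$ and $\Phi_{n-1}=J(z)+V_{n-1}(z)/(2\gamma)$. Therefore
\begin{align}
\E\Phi_n-\E\Phi_{n-1}
&\overset{(a)}{\le}\frac{\mu}{2\gamma}\,\E\big[-(2L+2)r^2+2L\theta r\big]+C\mu^2\notag\\
&\overset{(b)}{\le}-\frac\mu2\,\E\|\nabla J_\gamma(w_{c,n-1})\|^2+C\mu(\mu+\theta^2),
\end{align}
where $(a)$ is \eqref{step} with $\kappa=-L$ together with \eqref{gap}, and $(b)$ uses
$2L\theta r\le r^2+L^2\theta^2$ and $2L+1=1/\gamma$. Sum over $n=m+1,\dots,m+N$. Since
$\Phi_{m+N}\ge\Delta$ and $d_m\le\Gamma\|\W_m-w_{c,m}\|_\pi$, we obtain \eqref{stat}.
\end{proof}

\end{document}
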